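\documentclass[aps,pra,notitlepage,onecolumn]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{fact}[definition]{Fact}

\newcommand{\eg}{\varepsilon_{\mathrm g}}
\newcommand{\ew}{\varepsilon_{\mathrm w}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\CZ}{\mathrm{CZ}}
\newcommand{\first}{\textsc{first}}

\begin{document}

\title{Exact noise thresholds for computing on quantum inputs\\
with large-alphabet circuits of bounded fan-in}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the noise threshold for reliable computation on quantum inputs in a model where every gate and wire, including the classical control, is noisy.
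Gates are arbitrary channels with at most $k$ input wires and any number of output wires, each wire carries a $q$-level system, and gates and wires fail independently with probabilities $\eg$ and $\ew$.
Only the separate encoding of each input qubit and the classical decoding of the outputs are noiseless.
The threshold is given by an explicit function $\Phi_k(\eg,\ew)$.
If $\Phi_k>1$ and $q$ is a sufficiently large constant, every quantum circuit can be simulated with polylogarithmic overhead under erasure or depolarizing noise.
If $\Phi_k\le1$, then for every $q$, no circuit can reliably measure one input qubit in a basis chosen by another, or violate the CHSH inequality.
For two-input gates the threshold is the curve $(1-\eg)(1-\ew)(2-\ew)=1$.
For gate noise alone it is $1/2$, whatever the fan-in $k\ge2$.
For wire noise alone it is the root of $(1-\varepsilon)(2-\varepsilon^{k-1})=1$, which is $(3-\sqrt5)/2\approx0.382$ for $k=2$.
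In these three cases, one qubit and one flag state per wire suffice for erasure noise.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Von Neumann showed that gates of bounded fan-in can compute reliably if their error rate is below a constant \cite{vN}.
For Boolean formulas, the best constant was later found for fan-in two and for every odd fan-in \cite{HW,EP,ES,Unger}.
Tan, Ho and Chuang \cite{THC} carried the positive results over to alphabets of size $q>2$.
They showed that the tolerable noise rises when a spare character is used to signal errors, and they named qudit fault-tolerance as a motivation.
This suggests a question: how much noise can a \emph{quantum} computer tolerate if it has as many spare characters as it wants?

Quantum circuits also have a positive threshold \cite{AB,Kitaev,KLZ}, but the known upper and lower bounds are far apart.
Razborov \cite{Razborov} formulated the problem for arbitrary gates with at most $k$ inputs and any number of outputs, with noise on every wire.
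He proved that deep circuits forget their input when the noise exceeds $1-1/k$.
Stronger bounds are known for restricted gates on qubits \cite{KRUW}.

The highest achievable rates concern erasures.
Knill obtained $0.292$ \cite{Knill}, and adaptive measurements on large entangled states tolerate loss up to the no-cloning limit of $1/2$ \cite{VBR,Hilaire}.
Bartolucci \emph{et al.}\ \cite{PsiQ} announce that non-adaptive photonic fusions can tolerate loss up to $(3-\sqrt5)/2$, a constant that also appears below.
These erasure results assume noiseless classical processing.
That assumption matters at high noise, where most of the wires of a classical controller may be blank.
To our knowledge, no matching bounds were known for quantum circuits of bounded fan-in whose control is as noisy as their data.

Here we obtain matching bounds.
We work in Razborov's model over an alphabet of size $q$, and allow gate failures at rate $\eg$ as well as wire failures at rate $\ew$.
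The task is to compute on separately encoded input qubits.
The answer is governed by one quantity, $\Phi_k(\eg,\ew)$, which measures how well a single noisy gate can obey an instruction to measure in one of two conjugate bases.
\begin{itemize}
\item
If $\Phi_k\le1$, reliable computation is impossible for every alphabet and every circuit size.
No circuit violates the CHSH inequality either, which excludes every gate-by-gate fault-tolerance scheme even for classical inputs (Theorem~\ref{thm:no}, in Section~\ref{sec:no}).
\item
If $\Phi_k>1$ and $q$ is large enough, reliable computation is possible with polylogarithmic overhead, under erasure or depolarizing noise.
The gates come from a finite set, and their fan-out is a constant that depends on $k$ and the noise rates (Theorem~\ref{thm:yes}, in Section~\ref{sec:yes}).
\end{itemize}
Table~\ref{tab:summary} lists the resulting thresholds.
They are attained at a fixed $q$ for erasure noise, and in the limit $q\to\infty$ for depolarizing noise.

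\begin{table}[htb]
\caption{Tolerable noise in quantum computation.
The last four rows hold for erasure noise with any $q\ge3$, and for depolarizing noise as $q\to\infty$.
They use the notion of reliability in Definition~\ref{def:reliable} and place no restriction on fan-out.
Above the bound of \cite{Razborov}, even classical information is lost.}
\label{tab:summary}
\begin{tabular}{|l|l|l|l|l|}
\hline
Noise & Classical control & Possible below & Impossible above & Reference\\
\hline\hline
Qubit wires, fan-in $k$ & noisy & a small constant & $1-1/k$ & \cite{AB,Razborov}\\ \hline
Erasure & noiseless & $0.292$ & -- & \cite{Knill}\\ \hline
Loss, adaptive measurements & noiseless & $1/2$ & $1/2$ & \cite{VBR,Hilaire}\\
\hline\hline
Wires, fan-in $2$ & noisy & $(3-\sqrt5)/2$ & $(3-\sqrt5)/2$ & this work\\ \hline
Wires, fan-in $3$ & noisy & $0.4450\ldots$ & $0.4450\ldots$ & this work\\ \hline
Wires, fan-in $4$ & noisy & $0.4722\ldots$ & $0.4722\ldots$ & this work\\ \hline
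Gates, any fan-in $k\ge2$ & noisy & $1/2$ & $1/2$ & this work\\ \hline
\end{tabular}
\end{table}

The negative result develops the no-cloning argument for the erasure channel \cite{BDS}, which was applied to logical measurements in \cite{Hilaire}.
The new step is a coupling of two executions of an entire circuit in which no wire has to be cloned.
The positive result uses the error signaling of \cite{THC}, parity codes \cite{Shor,RHG}, and measurement-based computation \cite{RB,ZLC}.
It also borrows from all-photonic repeaters \cite{ATL} the idea of attempting many connections and keeping one by a later choice of measurement basis.
The two results meet because every obstruction to the coupling specifies a code on which the construction can be built.

Section~\ref{sec:def} defines the model and evaluates $\Phi_k$.
Sections~\ref{sec:no} and~\ref{sec:yes} prove the two theorems, and Section~\ref{sec:end} discusses their consequences and limits.

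\section{Definitions and Framework}
\label{sec:def}

Throughout, $k\ge2$ and $\eg,\ew\in[0,1)$ are fixed, and $\mu=(1-\eg)(1-\ew)$.

\begin{definition}[Circuits]
A \emph{circuit} is a finite directed graph whose vertices lie in layers $0,1,2,\dots$.
Each edge, or \emph{wire}, carries the space $\mathbb C^q$ from one layer to the next.
Parallel wires are allowed.
A vertex is one of the following:
\begin{enumerate}
\item[i)] a \emph{gate}, which applies a quantum channel from at most $k$ input wires (possibly none) to any number of output wires;
\item[ii)] a \emph{terminal}, which lies in layer $0$ and applies a channel from one input qubit to any number of output wires.
\end{enumerate}
The wires that leave the last layer are measured in the standard basis.
They are divided into bundles, and each output bit is a function of the results in one bundle.
\end{definition}

\begin{definition}[Noise]
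Fix a state $\sigma$ on $\mathbb C^q$.
Each gate fails with probability $\eg$ and each wire fails with probability $\ew$, all independently.
A failed wire has its state replaced by $\sigma$.
A failed gate discards its inputs and emits a copy of $\sigma$ on each output wire.
Terminals, and gates that have not failed, are called \emph{live}.
The noise is \emph{depolarizing} if $\sigma=I/q$, and is \emph{erasure} noise if $\sigma=\proj{q-1}$.
\end{definition}

The case $q=2$, $\eg=0$, $\sigma=I/2$ is the noise model of \cite{Razborov}.
On a classical gate with one output, depolarizing gate noise is the $q$-ary symmetric noise of \cite{THC}, with error probability $(q-1)\eg/q$.
Since wires cannot skip layers, there is no noiseless memory.
Terminals play the role of the input variables of a noisy formula, which may be read any number of times.

An \emph{ideal circuit} is a noiseless layered circuit on qubits.
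Its \emph{locations} are preparations of $\ket0$, the gates $I$, $H$, $T=\mathrm{diag}(1,e^{i\pi/4})$ and $\CZ$, discards, and final measurements in the standard basis.

\begin{definition}[$\delta$-reliability]
\label{def:reliable}
A noisy circuit implements an ideal circuit $Q$ \emph{$\delta$-reliably} if, for every state of the input qubits, their output distributions are within total variation distance $\delta$.
\emph{Reliable quantum computation} is possible if such a circuit exists for every $Q$ and every $\delta>0$.
\end{definition}

\begin{definition}[Threshold function]
\label{def:phi}
Let $1\le j\le k-1$, and let $\cF$ be a nonempty family of nonempty subsets of $\{1,\dots,j\}$.
Let $\cX$ consist of the subsets that meet every member of $\cF$, and let $\cZ$ consist of those that contain some member of $\cF$.
Write $P$ for the law of a random subset that includes each element independently with probability $1-\ew$.
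Then
\begin{equation}
\label{eq:phi}
\Phi_k=(1-\eg)\max_{j,\cF}\left[P(\cX)+P(\cZ)-\ew^{\,k-j}P(\cX\cap\cZ)\right].
\end{equation}
\end{definition}

One should picture a gate with $j$ data wires and $k-j$ instruction wires.
It can read the $X$ value of an encoded qubit if the surviving data wires form a set in $\cX$, and the $Z$ value if they form a set in $\cZ$.
The last term accounts for the occasions on which it could read either but receives no instruction.
The choice $j=1$ gives the value $\mu(2-\ew^{k-1})$.

\begin{lemma}[Values of $\Phi_k$]
\label{lem:values}
The following hold.
\begin{enumerate}
\item[i)] $\Phi_2=(1-\eg)(1-\ew)(2-\ew)$.
\item[ii)] If $\ew=0$, then $\Phi_k=2(1-\eg)$.
\item[iii)] If $\eg=0$, then $\Phi_k>1$ if and only if $(1-\ew)(2-\ew^{k-1})>1$.
\item[iv)] If $\Phi_k>1$, then $k\mu>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts i) and ii) follow directly from Eq.~\eqref{eq:phi}.
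Put $\varepsilon=\ew$ and $\theta=1-\varepsilon$.
A set lies in $\cX$ exactly when its complement is not in $\cZ$.
It therefore lies in both families exactly when its complement lies in neither, and so
\begin{equation}
\label{eq:complement}
P(\cX)+P(\cZ)-1=\sum_{R\in\cX\cap\cZ}\left(\theta^{|R|}\varepsilon^{j-|R|}-\varepsilon^{|R|}\theta^{j-|R|}\right).
\end{equation}
The left side is nondecreasing in $\theta$, and the right side vanishes at $\theta=1/2$.
Thus $\Phi_k\le1$ when $\theta\le1/2$, and we may assume $\theta>1/2$.

For $j\le2$, Eq.~\eqref{eq:complement} gives $P(\cX)+P(\cZ)=2\theta$, so $\Phi_k\le2\mu$ when $k\le3$.
When $k\ge4$ we have $\Phi_k\le2(1-\eg)\le k\mu$.
This proves iv).

In iii), the choice $j=1$ gives one direction.
For the other, suppose $\theta(2-\varepsilon^{k-1})\le1$, that is, $\varepsilon/\theta\ge1-\varepsilon^{k-1}$.
In each term of Eq.~\eqref{eq:complement}, the ratio of the second monomial to the first is
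\[
(\varepsilon/\theta)^{2|R|-j}\ge(\varepsilon/\theta)^j\ge1-j\varepsilon^{k-1}\ge1-\varepsilon^{k-j},
\]
where the last step uses $j\varepsilon^{j-1}\le j2^{1-j}\le1$.
The sum is therefore at most $\varepsilon^{k-j}P(\cX\cap\cZ)$, and $\Phi_k\le1$.
\end{proof}

\section{Limits of large-alphabet quantum computation}
\label{sec:no}

Let $Q_\star$ be the ideal circuit that applies a Hadamard gate to its first input, controlled on its second, and then measures the first.
Thus $Q_\star$ measures one qubit in the $Z$ or $X$ basis, as directed by the other.

\begin{theorem}
\label{thm:no}
Suppose $\Phi_k\le1$.
Then the following hold for every $q$ and every $\sigma$.
\begin{enumerate}
\item[i)] No noisy circuit implements $Q_\star$ $\delta$-reliably with $\delta<\sin^2(\pi/8)\approx0.146$.
\item[ii)] Suppose a noisy circuit has input bits $x,y$ and output bundles $A,B$, with no path from $x$ to $B$ and none from $y$ to $A$.
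Then its outputs have a local hidden variable model.
In particular, they satisfy the CHSH inequality.
\end{enumerate}
\end{theorem}

\subsection{Coupling at one gate}

The \emph{pattern} of a gate records whether it failed and which of its input wires failed.
An input wire is \emph{used} if neither it nor the gate failed.
Given its pattern, the gate acts as a fixed channel that discards its unused inputs.

Mark $j\ge1$ of the input wires of a gate, leaving $i\ge1$ unmarked, where $i+j\le k$.
For a pattern $\pi$, let $R(\pi)$ be the set of marked wires that are used.
Call $\pi$ \emph{quiet} if the gate is live and all the unmarked wires failed.
Call $\pi$ and $\pi'$ \emph{compatible} if $R(\pi)\cap R(\pi')=\emptyset$, or if they are equal and quiet.

\begin{lemma}
\label{lem:local}
If $\Phi_k\le1$, there is a random pair of compatible patterns, each of which has the distribution prescribed by the noise.
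\end{lemma}

\begin{proof}
By the max-flow min-cut theorem, in the form given by Strassen \cite{Strassen}, such a pair exists provided that $\Pr(\mathcal A)+\Pr(\mathcal B)\le1$ for all sets of patterns $\mathcal A,\mathcal B$ with no compatible pair in $\mathcal A\times\mathcal B$.
We may assume that both sets are nonempty.

Put $\cF=\{R(\pi):\pi\in\mathcal A\}$.
Every member of $\cF$ meets $R(\pi')$ for every $\pi'\in\mathcal B$.
Hence all these sets are nonempty, and the gate is live in all the patterns concerned.
Moreover, $R(\pi)\in\cZ$ on $\mathcal A$ and $R(\pi)\in\cX$ on $\mathcal B$, and no quiet pattern lies in both $\mathcal A$ and $\mathcal B$.
It follows that
\[
\Pr(\mathcal A)+\Pr(\mathcal B)\le(1-\eg)\left[P(\cZ)+P(\cX)-\ew^{\,i}P(\cX\cap\cZ)\right]\le\Phi_k\le1,
\]
since $i\le k-j$.
\end{proof}

\subsection{Coupling two executions}

\begin{lemma}
\label{lem:global}
Suppose $\Phi_k\le1$, and single out one terminal of a noisy circuit.
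There is a measurement on one copy of the remaining inputs that returns two full lists of outputs, $w_0$ and $w_1$.
For each $b$, the list $w_b$ has the distribution that the circuit produces when the chosen terminal receives $\ket b$.
The lists agree on every output wire that cannot be reached from that terminal.
\end{lemma}

\begin{proof}
We draw the faults of two executions layer by layer, and label each vertex \emph{shared} or \emph{split}.
The chosen terminal is split and the other terminals are shared.
There are three cases for a gate.
\begin{enumerate}
\item If none of its inputs comes from a split vertex, draw one pattern for both executions.
The gate is shared.
\item If it has inputs and they all come from split vertices, draw two independent patterns.
The gate is split.
\item Otherwise, mark the inputs that come from shared vertices, and draw two patterns by Lemma~\ref{lem:local}.
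The gate is shared if they are equal and quiet, and split if not.
\end{enumerate}
The final output wires receive the same faults in both executions.
Each pattern has the correct law conditioned on all earlier draws.
Hence each execution, taken alone, has independent faults at the correct rates.

Fix the draws.
Build a noiseless network with one copy of each shared vertex and two copies, numbered $0$ and $1$, of each split vertex.
Each copy applies the channel determined by its pattern, and copy $b$ of the chosen terminal receives $\ket b$.
A wire between split vertices is present twice and joins copies with the same number.
A shared gate uses only wires from shared vertices.
By compatibility, a wire from a shared vertex to a split gate is used in at most one execution, and we route it to that copy.
Unused wires are discarded.
An output wire of a shared vertex is measured once, and the result is entered in both lists.

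No wire is duplicated, so this network is a valid measurement.
The copies numbered $1-b$ send nothing to the shared vertices or to the copies numbered $b$.
Discarding them leaves exactly execution $b$.
Averaging over the draws, which do not depend on the input state, gives the required measurement.
Finally, every split vertex can be reached from the chosen terminal, which proves the last assertion.
\end{proof}

\subsection{Proving Theorem~\ref{thm:no}}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
For i), apply Lemma~\ref{lem:global} to the second terminal and decode both lists.
This gives a measurement $\{E_{ab}\}_{a,b\in\{0,1\}}$ on the first qubit.
Its first outcome identifies the states $\ket a$, and its second identifies the states $H\ket b$, each with probability at least $1-\delta$.
The operator $\proj a+H\proj bH$ has norm $1+1/\sqrt2$, so
\[
4(1-\delta)\le\sum_{a,b}\operatorname{Tr}\left[E_{ab}\left(\proj a+H\proj bH\right)\right]\le2\left(1+\frac1{\sqrt2}\right).
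\]
Hence $\delta\ge\sin^2(\pi/8)$.

For ii), apply the lemma to the terminal $x$.
For each $y$ we obtain jointly distributed results $(A_0,A_1,B)$, where $(A_x,B)$ has the correct law for the inputs $(x,y)$.
The law of $(A_0,A_1)$ does not depend on $y$, because there is no path from $y$ to $A$.
As in Fine's argument \cite{Fine}, take $(A_0,A_1)$ as the hidden variable.
One party outputs $A_x$, and the other samples $B$ conditioned on $(A_0,A_1)$ and $y$.
\end{proof}

A scheme that replaces each ideal gate by a gadget on the corresponding code blocks creates no new paths from inputs to outputs.
When $\Phi_k\le1$, part ii) shows that every such scheme fails on the ideal circuit for a CHSH test.

\section{Universal quantum computation using error signaling}
\label{sec:yes}

This section shows that the condition of Theorem~\ref{thm:no} is the only obstruction.

\begin{theorem}
\label{thm:yes}
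Suppose $\Phi_k>1$.
There is a constant $q_0=q_0(k,\eg,\ew)$ such that the following holds for all $q\ge q_0$, under erasure or depolarizing noise.
Every ideal circuit with $N$ locations can be implemented $\delta$-reliably, for every $\delta>0$, using $N\operatorname{polylog}(N/\delta)$ gates and wires.
The gates come from a finite set that does not depend on the circuit or on $\delta$.

For erasure noise, $q_0$ depends only on $k$.
It can be taken to be $3$ if $\mu(2-\ew^{k-1})>1$, which covers the cases $k=2$, $\ew=0$ and $\eg=0$.
\end{theorem}

We build classical control in Section~\ref{ssec:probe}, controlled measurements in Section~\ref{ssec:switch}, and entangling gates in Section~\ref{ssec:link}.
Section~\ref{ssec:gadget} assembles them into gadgets of constant size and small failure probability, to which the usual threshold theorem is applied in Section~\ref{ssec:proof}.

Fix $j$ and $\cF$ that give a value greater than $1$ in Eq.~\eqref{eq:phi}, taking $j=1$ if possible.
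Put
\begin{equation}
p_X=(1-\eg)P(\cX),\qquad
p_Z=(1-\eg)\left[P(\cZ)-\ew^{\,k-j}P(\cX\cap\cZ)\right],
\end{equation}
so that $p_X+p_Z>1$.
The first $\ell=2^{|\cF|}$ characters form the \emph{logical alphabet}, which has room for $|\cF|$ qubits.
We take $q>\ell$ and treat every other character as a \emph{flag}.
Each gate begins by testing whether each input lies in the span of the logical alphabet.
If it does, we say that the wire \emph{arrives}.
Until Section~\ref{ssec:proof} we assume erasure noise, so every fault produces flags.

The construction has one large integer parameter $n$.
Implied constants depend only on $k$, $\eg$ and $\ew$.
We keep track of depth and failure probability but not of size, since $n$ will eventually be fixed.

\subsection{Classical control}
\label{ssec:probe}

A vertex \emph{publishes} a bit by writing it on as many output wires as are needed.
By convention, every bit published by a failed gate is $0$.
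Each vertex publishes the constant $1$, so whether it is live is a published bit.
A \emph{reader} is a gate with one input.
It outputs the bit on that wire if the wire arrives, and $0$ otherwise.
Boolean formulas may use all two-input connectives.

\begin{lemma}[Probes]
\label{lem:probe}
There are constants $\gamma,C>0$ such that the following holds for large $n$.
Let $f$ be a Boolean formula of depth $D$ in bits published in layers up to $t$, and let $t'\ge t+C(D+n)$.
There is a tree of gates, called a \emph{probe}, that is fed by those bits and has one output wire, leaving layer $t'$.
The probe is \emph{available} with probability at least $\gamma$, and it \emph{misreads} with probability at most $e^{-n}$.
Both events are determined by the faults of its own gates and wires.
If it is unavailable it delivers a flag.
If it is available and does not misread, it delivers the value of $f$.
\end{lemma}

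\begin{proof}
Replace each occurrence of a variable by a balanced \textsc{or} of $M=2^{D+n}$ copies of it.
The new formula has depth at most $2D+n$.
Implement each leaf by a reader in the layer after the publishing vertex.
Implement each connective by a gate that evaluates it if both inputs arrive, and outputs a flag otherwise.

Flags are suppressed by the gate \first, a $k$-input relative of the denoising gate of \cite{THC}.
It outputs the first of its inputs that arrives, or a flag if none does.
Suppose the output of a subtree arrives with probability $p$.
If $k$ disjoint copies of that subtree feed a \first\ gate, its output arrives with probability
\[
h(p)=\mu\left(1-(1-p)^k\right).
\]
The function $h$ is increasing, and $h'(0)=k\mu>1$ by Lemma~\ref{lem:values}.
Hence there are $\gamma\in(0,\mu]$ and $\lambda>1$ such that $h(p)\ge\min\{\lambda p,\gamma\}$ for all $p$.

The output of a reader arrives with probability $\mu\ge\gamma$.
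If each input of a connective arrives with probability at least $\gamma$, its output arrives with probability at least $\mu\gamma^2$.
A constant number of \first\ layers raises this to $\gamma$ again.
Further \first\ layers preserve the bound, and we use them to align subtrees and to finish in layer $t'$.

Call the probe available if its output arrives.
Which of its internal wires arrive does not depend on the published values, or on the faults of the wires entering the readers.
If the probe is available, trace back from its output, following the selected input of each \first\ gate.
This picks out one live reader for each leaf, and the delivered bit is the formula evaluated on those readers.
The bit equals $f$ unless, for some occurrence of a variable, the wires entering all $M$ selected readers failed.
Call that event a misread.
The selection is independent of those faults, so its probability is at most $2^D\ew^M$.
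This is at most $e^{-n}$ for large $n$, uniformly in $D$.
\end{proof}

A \emph{register} for $f$ consists of $n$ disjoint probes, each feeding a reader that publishes its result.
The \emph{content} of the register is the \textsc{or} of these $n$ published bits, which is a formula of depth $O(\log n)$.
The content equals $f$ outside an event of probability
\[
ne^{-n}+\left(1-(1-\eg)\gamma\right)^n=e^{-\Omega(n)},
\]
and this event is determined by the faults in the register.

\subsection{Controlled measurements}
\label{ssec:switch}

A \emph{parity code} \cite{Shor,RHG} is specified by a list of disjoint nonempty blocks of qubits.
It encodes $\ket b$ by putting every block in the uniform superposition of the strings of parity $b$.
The logical $Z$ is the product of $Z$ over any one block.
The logical $X$ is the product of $X$ over any choice of one qubit from each block.

\begin{lemma}[Switches]
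\label{lem:switch}
Let $n$ be large and $W\ge1$.
Suppose a live vertex in layer $t$ holds a qubit, and a \emph{command gate} in layer $t+W$ publishes a bit $c$.
There is a circuit, called a \emph{switch}, that ends in layer $t+W+1$ and behaves as follows outside an event of probability $e^{-\Omega(n)}$.
It measures the qubit in the $X$ basis if $c=0$ and in the $Z$ basis if $c=1$.
The outcome is a formula of depth $O(nW)$ in the bits that it publishes.
The exceptional event is determined by the faults in the switch, and the bound on its probability is uniform in $W$.
\end{lemma}

\begin{proof}
Since $p_X+p_Z>1$, we can choose $\rho,\eta>0$ with $1-p_X+\eta<\rho<p_Z-\eta$.
To \emph{send} a qubit, a vertex first encodes it in a parity code with $w=\lceil\rho^{-n}\rceil$ blocks of $n$ qubits.
It then encodes each of these $wn$ \emph{outer} qubits in a second parity code.
The second code has one block for each $F\in\cF$, and the qubits of that block are labeled by the elements of $F$.
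Each outer qubit goes to its own gate in the next layer along $j$ parallel wires, with wire $i$ carrying the qubits labeled $i$.

The vertex in layer $t$ sends its qubit.
The gates in the next $W$ layers are \emph{relays}.
A relay sends onward each qubit that it receives, and puts flags on the wires reserved for missing qubits.
The gates in the last layer are \emph{detectors}.
Each detector has $k-j$ further inputs, on which the command gate writes $c$.

Let $R$ be the set of data wires that arrive at a detector.
If $R$ lies in only one of $\cX$ and $\cZ$, the detector measures all its qubits in the corresponding basis.
If $R$ lies in both, it uses $Z$ when some command wire delivers a $1$, and $X$ otherwise.
If $R$ lies in neither, it does nothing.
For each qubit, it publishes which basis was used, if any, and the outcome.

Call a qubit \emph{readable} if a detector measured it in the commanded basis.
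Recursively, call an encoded qubit readable if the readable qubits of its code meet every block (when $c=0$) or contain a whole block (when $c=1$).
An outer qubit sent to a detector is readable with probability $p_X$ when $c=0$, and $p_Z$ when $c=1$.

We claim that a qubit sent by any live vertex of the switch is unreadable with probability at most
\[
u_n=\max\left\{w(1-p_X+\eta)^n,\ \left(1-(p_Z-\eta)^n\right)^w\right\}=e^{-\Omega(n)}.
\]
Its outer qubits are readable independently of one another.
It is therefore enough that each be readable with probability at least $p_X-\eta$ when $c=0$, and $p_Z-\eta$ when $c=1$.
We have just seen this for the last layer, and we proceed by backward induction.
A relay is live and receives a set in $\cX$ with probability $p_X$.
It is live and receives a set in $\cZ$ with probability at least $p_Z$.
It sends at most $j|\cF|$ qubits, so one of them is unreadable with probability at most $j|\cF|u_n$.
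This is at most $\eta$ for large $n$, which proves the claim.

The exceptional event is that the original qubit would be unreadable for at least one value of $c$.
Outside this event, the appropriate parity of the published outcomes identifies both states of the commanded basis with certainty.
Every element of the resulting measurement is then a multiple of one of the two basis projectors.
So the switch performs the commanded measurement, followed by classical randomization.
Finally, the readability and value of a sent qubit are formulas of depth $O(\log(wn))=O(n)$ in those of the next layer.
This gives the depth bound.
\end{proof}

\subsection{Entangling gates}
\label{ssec:link}

A \emph{site} is a list of $n$ gates in one layer, called \emph{sources}, which have no inputs.
Each source prepares a \emph{core} qubit in a state specified for the site.
It then creates a number of pairs, each consisting of a \emph{messenger} and a \emph{key}, by repeatedly applying the isometry
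\begin{equation}
\label{eq:pair}
\ket b_{\mathrm{core}}\longmapsto\ket b_{\mathrm{core}}\otimes\frac1{\sqrt2}\sum_{r\in\{0,1\}}\ket{b\oplus r}_{\mathrm{messenger}}\ket r_{\mathrm{key}}.
\end{equation}
Finally, it measures the core in the $X$ basis and publishes the outcome.
The first live source is \emph{active}.
By the core of a site $u$, and its outcome $s_u$, we mean those of its active source.
Note that $s_u$ is a formula of depth $O(\log n)$ in published bits.

The isometries~\eqref{eq:pair} commute with one another and with diagonal operators on the core.
The measurement of the core commutes with anything done to the pairs.
In the analysis we may therefore create each pair only when it is needed, and postpone the measurement until its outcome is first used.
Although the core never leaves its source, this lets us treat it as a qubit in a perfect memory.

\begin{lemma}[Links]
\label{lem:link}
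Let $u$ and $v$ be sites in equal or consecutive layers, the later of which is $t$.
Let $\kappa$ be the constant $1$, or the content of a register published by layer $t+\tau$, where $\tau\ge1$.
There is a circuit, called a \emph{link}, that behaves as follows outside an event of probability $e^{-\Omega(n)}$.
It applies
\[
\left(Z^{e_u}\otimes Z^{e_v}\right)\CZ^{\kappa}
\]
to the two cores, where $e_u$ and $e_v$ are the contents of registers published by layer $t+O(n\tau+n^5)$.
The exceptional event is determined by the faults in the link and in the sources of $u$ and $v$.
\end{lemma}

\begin{proof}
The link consists of $n^3$ \emph{attempts} in a fixed order, with $n$ attempts for each choice of a source of $u$ and a source of $v$.
An attempt uses one pair from each of its two sources.
The messengers travel unencoded to a \emph{junction} gate in layer $t+1$, passing through one forwarding gate if necessary.
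If both arrive, the junction applies $\CZ$ to them and measures them in the $X$ basis.
It then publishes its success and the outcomes $m_u,m_v$.

The two keys enter switches that have a common command gate.
This gate is a reader, fed by a probe for the following statement:
\begin{quote}
$\kappa=1$, both sources of this attempt are active, its junction succeeded, and the command gates of all earlier attempts published $0$.
\end{quote}
The statement has depth $O(\log n)$.
By Lemma~\ref{lem:probe}, successive command gates can be placed $O(n)$ layers apart.
Every switch then has $W=O(\tau+n^4)$.

Call an attempt \emph{eligible} if its sources are active, its junction succeeds, its probe is available and its command gate is live.
Eligibility is determined by the faults.
Given the active sources, their $n$ attempts are eligible independently, each with probability at least $\mu^3\gamma$.
Hence, outside an event of probability $e^{-\Omega(n)}$, both sites have active sources, some attempt is eligible, no probe misreads, and no switch is exceptional.
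In that case all commands are $0$ if $\kappa=0$.
If $\kappa=1$, the first eligible attempt has command $1$ and all others have command $0$.
The commands thus depend only on $\kappa$ and the faults, so we may analyze the keys before the messengers.

In an attempt with command $0$, each key is measured in the $X$ basis.
If its outcome is $s$, Eq.~\eqref{eq:pair} becomes
\[
\ket b\longmapsto2^{-1/2}(-1)^{sb}\,\ket b\otimes H\ket s.
\]
The core receives $Z^s$ and is decoupled from the messenger.
Whatever happens to that messenger has no further effect on the core.

In the attempt with command $1$, the keys are measured in the $Z$ basis, with outcomes $r_u$ and $r_v$.
The state $\ket{b_u,b_v}$ of the cores is multiplied by
\[
\tfrac14(-1)^{(b_u+r_u)(b_v+r_v)+m_u(b_u+r_u)+m_v(b_v+r_v)}
=\pm\tfrac14(-1)^{b_ub_v+b_u(r_v+m_u)+b_v(r_u+m_v)},
\]
where the sign does not depend on $b_u$ or $b_v$.
Up to a scalar, this is $\CZ$ followed by $Z^{r_v+m_u}\otimes Z^{r_u+m_v}$.

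Let $e_u$ and $e_v$ be the total exponents of $Z$ on the two cores, modulo $2$.
By Lemma~\ref{lem:switch}, they are formulas of depth $O(n\tau+n^5)$ in published bits.
Storing them in registers completes the link.
\end{proof}

\subsection{Computation gadgets}
\label{ssec:gadget}

We represent a qubit $\ket\psi$ by a site whose core is in the state $X^xZ^z\ket\psi$, and call $(x,z)$ its \emph{frame}.
Links give the usual steps of measurement-based computation \cite{RB,ZLC}.
Below, sums of bits are taken modulo $2$ and global phases are ignored.

\emph{Moving.}
Link $u$ to a new site $v$ prepared in $\ket+$, with $\kappa=1$, and measure the core of $u$.
The core of $v$ is left in the state $Z^{e_v}X^{s_u+e_u}HX^xZ^z\ket\psi$.
So $v$ represents $H\ket\psi$, with frame $(z+s_u+e_u,\ x+e_v)$.

\emph{Applying $\CZ$.}
Link the sites $u$ and $v$ that represent the two qubits, with $\kappa=1$.
Add $x_v+e_u$ to $z_u$, and add $x_u+e_v$ to $z_v$.

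\emph{Applying $T$.}
Move into a site $v$ prepared in $T\ket+$ instead of $\ket+$.
Let $(x,z)$ be the frame after the move.
The core of $v$ is then in the state
\[
TX^xZ^zH\ket\psi\propto X^xZ^z\,T^{(-1)^x}H\ket\psi.
\]
Store $x$ in a register.
Link $v$, with $\kappa=x$, to a site $y$ in the same layer that is prepared in $T^2\ket+$, and measure the core of $y$.
If $x=0$, the core of $v$ merely receives the byproduct $Z^{e_v}$ of this link.
If $x=1$, its basis state $\ket b$ is also multiplied by $(1+i(-1)^{b+s})/2$, where $s=s_y+e_y$.
This operator is proportional to $Z^sT^{-2}$.
Since $T^{-2}X\propto XT^2$, it turns $T^{-1}$ into $T$.
In both cases $v$ represents $TH\ket\psi$, with frame $(x,\ z+e_v+xs)$.

It remains to check that the classical control keeps pace with the qubits.
Put $B=2n^7$.

\begin{lemma}[Gadgets]
\label{lem:gadget}
There is a constant $K$ such that, for large $n$, each type of ideal location has a gadget with the following properties.
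Its input sites lie in some layer $t$, and their frames are the contents of registers published by layer $t+Kn^5$.
Its output sites lie in layer $t+B$, and their frames are the contents of registers published by layer $t+B+Kn^5$.
It performs the ideal operation on the represented qubits, for every input state and frame, outside an event of probability $e^{-\Omega(n)}$.
That event is determined by the faults in the gadget and in the sources of its input sites.
\end{lemma}

\begin{proof}
For the identity, make $B$ moves, each advancing one layer.
These compose to $H^B=I$.
For $H$, first make one extra move within layer $t$.
For $\CZ$, link the two input sites and then apply the identity to each.
For $T$, use the identity gadget, with its second move replaced by the step that applies $TH$.

A preparation is a site in the state $\ket0$ with frame $(0,0)$, and a discard needs no gates.
For a final measurement, apply $H$ and let $u$ be the resulting site.
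The measurement result is $s_u+z$.
Send it to the output through $n$ probes, to be decoded by taking their \textsc{or} with flags counted as $0$.

By Lemma~\ref{lem:link}, there is a constant $K_0$ such that every link with $\kappa$ constant finishes within $K_0n^5$ layers of its sites.
Put $K=K_0+1$.
The only other link is the correction in the $T$ gadget.
Its control can be stored by layer $t+O(n^5)$, so it finishes by layer $t+O(n^6)$, which is earlier than $t+B$.
All the bits needed for the output frames are therefore published by layer $t+B+K_0n^5$.
Each frame bit is a sum of $O(B)$ terms of depth $O(\log n)$, and so has depth $O(\log n)$ itself.
It can be stored within $O(n)$ further layers, as required.

A gadget has $O(B)$ sites, links and registers.
A union bound gives failure probability $O(B)e^{-\Omega(n)}=e^{-\Omega(n)}$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:yes}}
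\label{ssec:proof}

We use two published results.
The first is the threshold theorem, in the version of Aharonov and Ben-Or that needs no intermediate measurements or classical processing.

\begin{fact}[Threshold theorem \cite{AB}; see also \cite{Kitaev,KLZ,AGP}]
\label{fact:AB}
There is $p_0>0$ with the following property.
For every ideal circuit $Q$ with $N$ locations and every $\delta>0$, there is an ideal circuit $Q'$ with $N\operatorname{polylog}(N/\delta)$ locations that acts on separately encoded input qubits.
Each output bit is decoded from its own block of measurement results.
Suppose each location of $Q'$ is bad independently with probability $p_0$.
Suppose also that the bad locations are then replaced by arbitrary channels on their qubits and a common environment.
Then the decoded output is within total variation distance $\delta$ of the output of $Q$.
\end{fact}

The proof in \cite{AB} shows that the encoded state is preserved whenever the bad set is sparse in a recursive sense, whatever operators act there.
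Quantum inputs and the common environment are covered by linearity.

\begin{fact}[Domination by product measures \cite{LSS}]
\label{fact:LSS}
For every $p_0>0$ there is $p>0$ with the following property.
Consider a family of events, each of probability at most $p$, and each independent of the collection formed by all but at most four of the others.
These events can be coupled with independent events of probability $p_0$ that contain them.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:yes}]
Take $p_0$ from Fact~\ref{fact:AB} and $p$ from Fact~\ref{fact:LSS}.
Fix $n$ so that the exceptional events of Lemma~\ref{lem:gadget} have probability at most $p/2$.
Replace each location of $Q'$ by its gadget.
A gadget owns the sources of its output sites, its other gates, the wires entering these gates, and any final output wires that it produces.
Each gadget owns at most $L$ wires, for a constant $L$, and only finitely many different gates occur.

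Each terminal encodes its input qubit as in Fact~\ref{fact:AB}.
For every qubit of the resulting block, it then acts as the first source of a site in layer $0$, with that qubit as the core and with frame $(0,0)$.

Under depolarizing noise, regard each copy of $I/q$ as a uniformly random character.
Call it a \emph{forgery} if it is delivered and belongs to the logical alphabet.
A gadget with no forgery on its wires behaves exactly as it does under erasure noise.
Call a gadget \emph{bad} if it has a forgery or its exceptional event occurs.
For $q\ge q_0=\lceil2L\ell/p\rceil$, this has probability at most $p$.
Under erasure noise there are no forgeries, and $q_0=\ell+1$ suffices.
This is bounded in terms of $k$, and equals $3$ when $j=1$.
By Lemma~\ref{lem:values}, we can take $j=1$ in the three cases listed in the theorem.

Two bad events depend on a common fault only if an output site of one gadget is an input site of the other.
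Each gadget has at most four such neighbors.
By Fact~\ref{fact:LSS}, we may therefore enlarge the bad set so that gadgets are bad independently with probability $p_0$.

Now fix all the faults and random characters.
As explained after Eq.~\eqref{eq:pair}, we may regard the cores of an output site as being handed to the next gadget, which creates its own pairs from them and then measures them.
This holds whether or not either gadget is bad, because sources have no inputs.
A failed source is given a fictitious core that affects nothing.
Each gadget is then a channel from the cores and frame registers of its input sites to those of its output sites, and these channels are composed as in $Q'$.

At each boundary between gadgets, define the logical qubit to be the active core, with $X^xZ^z$ undone according to the register contents.
If no source is live, use the first core.
Assign the other cores and the register bits to the environment.
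This is a unitary change of variables, and it is defined for all values of the register bits.
In the new variables, Lemma~\ref{lem:gadget} says that a good gadget applies the ideal operation to its logical qubits, and otherwise acts only on the environment.
A bad gadget applies some channel to its own logical qubits and the environment.
This is the situation of Fact~\ref{fact:AB}, which proves the theorem.
\end{proof}

\section{Concluding Remarks}
\label{sec:end}

Theorems~\ref{thm:no} and~\ref{thm:yes} show that, under erasure or depolarizing noise, reliable quantum computation is possible over some alphabet if and only if $\Phi_k>1$.
Error signaling alone is enough to reach this limit.
The logical alphabet stays bounded, and the remaining characters serve only to make faults detectable.

Tan, Ho and Chuang \cite{THC} distinguish the threshold for preserving a signal from the threshold for computing with it, and find that the two agree in several classical constructions.
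For quantum information they differ.
Take two-input gates with erasures on the wires only, at a rate $(3-\sqrt5)/2\le\ew<1/2$.
The relays of Lemma~\ref{lem:switch}, analyzed with $p_X=p_Z=1-\ew$, keep a qubit recoverable by an ideal decoder for any number of layers.
The probes of Lemma~\ref{lem:probe}, which need only $k\mu>1$, evaluate every Boolean function.
Yet no circuit can reliably use a classical bit to choose the basis in which the qubit is measured.

Our results have three limitations.
First, the model restricts fan-in but not fan-out, as in \cite{Razborov}, and the construction uses gates with a very large constant number of outputs.
Theorem~\ref{thm:no} still applies to gates with two inputs and two outputs, but we do not determine their threshold.

Second, the alphabet that we need for depolarizing noise is enormous.
At a fixed $q$, and in particular for qubits, the depolarizing threshold remains open.

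Third, Theorem~\ref{thm:no} concerns quantum inputs and Bell tests.
It does not exclude a quantum speedup for Boolean functions, by a method that is not gate-by-gate, in the region $\Phi_k\le1\le k\mu$.
When $k\mu<1$, the argument of \cite{Razborov} applies.
The expected number of fault-free paths from the terminals to an output wire at depth $d$ is at most $(k\mu)^d$, so circuits of polynomial size forget their input after logarithmic depth.
For two-input gates with gate noise alone we have $\Phi_2=2\mu$, so the value $1/2$ is optimal in this sense too.
In the other cases, the computational power of the intermediate region is an open question.

\end{document}
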